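# Determining the Degree of Posterior Collapse in Nonlinear VAEs by an Inverse Lipschitz Brenier Map

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear variational autoencoder (VAE), the Kullback–Leibler (KL) divergence between the optimal encoder and the prior is an explicit function of the covariance of the data. We prove a counterpart for VAEs with arbitrary nonlinear encoders and decoders. A convex program splits any data distribution into a part dominated by Gaussian noise and a remaining signal, which is the nonlinear term of a canonical inverse Lipschitz Brenier map. Under a Gaussian likelihood, the KL term of every nearly optimal VAE is bounded above and below by an explicit entropy of this signal. The bounds match up to universal factors in their size and in the noise level, independently of the data and of both dimensions. We treat exact inference and diagonal Gaussian encoders, and the lower bounds extend to Bernoulli and categorical likelihoods. It follows that variational inference moves the threshold of collapse by at most a constant factor. We also determine the cost in likelihood of preventing collapse by a strong inverse Lipschitz constraint.

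## 1 Introduction

### 1.1 Background and Organization

A VAE (Kingma and Welling, 2014) suffers from *posterior collapse* when its encoder stays close to the prior, so that the latent variable says little about the data (Bowman et al., 2016). The model, the variational approximation and the optimizer have each been proposed as the cause. To separate these explanations, one has to know how large the KL term would be if training succeeded.

For linear VAEs this is known. If the data covariance has eigenvalues $\lambda_j$, the decoder noise has variance $\sigma^2$, and there are enough latent units, then the optimal KL term is $\frac12\sum_j\log_+(\lambda_j/\sigma^2)$ (Lucas et al., 2019; Wang and Ziyin, 2022). For nonlinear VAEs, Kinoshita et al. (2023) showed that an inverse Lipschitz decoder separates the posterior from the prior in relative Fisher information. They named two limitations: their guarantee does not reach the KL divergence without further assumptions, and the constraint sacrifices flexibility.

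We address the question behind both limitations. **For arbitrary data, how large is the KL term of an optimal nonlinear VAE, and what does it cost to change it?** The answer is expressed through the maps $z\mapsto Lz+\nabla h(z)$, with $h$ convex, that Kinoshita et al. use as decoders. At each level $L$, the data single out one such map. We call the output of $\nabla h$ the *signal*, and we write $\Psi_L$ for its entropy at resolution $L$. For every maximum likelihood model, we prove that the mean KL divergence $R$ between posterior and prior satisfies
$$\tfrac13\,\Psi_{3\sigma}\le R\le 3\,\Psi_{\sigma/2}.$$

### 1.2 Contributions

- We prove this law for all data with a finite second moment, with an explicit error term for suboptimal models (Theorem 3.5).
- We prove a two-sided law for diagonal Gaussian encoders in every latent dimension. It contains one additional, doubly logarithmic term (Theorem 3.6).
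- We extend the lower bounds to exponential families with bounded variance (Theorem 3.9), and we bound the cost of an inverse Lipschitz constraint from both sides (Corollary 3.10).
- We show that one convex program computes the signal and yields an encoder with a global guarantee (Section 4).

### 1.3 Related Works

The linear theory has been extended to conditional and hierarchical models (Dang et al., 2023) and to high-dimensional limits (Ichikawa and Hukushima, 2023). For nonlinear networks, Dai et al. (2020) study collapsed local optima. Li et al. (2025) derive the criterion $\sigma^2>\max_j\lambda_j$ from the local stability of the collapsed solution, and Doutsas and Figliuzzi (2026) give local thresholds for affine decoders with other distributions. Section 5 shows that the global threshold can exceed the spectral one by an unbounded factor.

Wang et al. (2021) equate exact collapse with non-identifiability of the latent variable and introduce Brenier maps as decoders. Following Kinoshita et al. (2023), Song et al. (2025) treat locally bi-Lipschitz decoders through a Gaussian approximation of the posterior. The connection between VAEs and rate–distortion theory is well known (Alemi et al., 2018), and the rate–distortion function can be estimated numerically (Yang et al., 2023). Under exact inference, the optimality of total collapse can be tested by the criterion of Lindsay (1983). We know of no earlier two-sided, dimension-free estimate of the optimal KL term for general data.

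Our proofs borrow from two lines of work. The first is Wasserstein projection in convex order (Gozlan and Juillet, 2020; Alfonsi et al., 2020), to which Proposition 3.3 belongs. The second is the theorem that subgaussian vectors are dominated in convex order by Gaussian vectors (Liu, 2025; van Handel, 2025). Khribch and Chérief-Abdellatif (2026) gave it a Bayesian proof with constant $2\sqrt2$, since improved in arXiv:2612.49174. Our Lemma A.4 is a conditional form of that theorem with an error term. It rests on the area argument of Zadik (2026) and Pathak and Zhivotovskiy (2026). The new steps are the localization of the projection on the latent variable, which gives access to the KL term, and the treatment of Gaussian encoders.

**Organization.** Section 2 fixes the model and Section 3 states the results. Section 4 concerns computation and Section 5 gives examples. The proofs are in Appendix A.

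**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The symbols $D$, $I$ and $H$ denote KL divergence, mutual information and Shannon entropy, in nats. We set $\operatorname{mmse}(Y|Z)=\|Y-\mathbb E[Y|Z]\|^2$. The standard Gaussian law on $\mathbb R^l$ is $\gamma_l$, and $G,N$ are standard Gaussian vectors. The letters $c,C$ denote positive universal constants, which may change between occurrences.

## 2 Preliminaries

### 2.1 Variational Autoencoders

Let $X\sim\mu$ take values in $\mathbb R^d$. The law $\mu$ may be empirical or a population law. A model consists of a measurable decoder $f:\mathbb R^l\to\mathbb R^d$ and an encoder $q(z|x)$ with output $Z$. The prior is $\gamma_l$ and the likelihood is $\mathcal N(f(z),\sigma^2I_d)$. Up to an additive constant, the negative evidence lower bound (ELBO) is
$$\mathcal E(q,f)=\frac{\|X-f(Z)\|^2}{2\sigma^2}+R,\qquad R=\mathbb E\,D\big(q(\cdot|X)\,\|\,\gamma_l\big)\ge I(X;Z).\tag{1}$$
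A $\beta$-VAE corresponds to replacing $\sigma^2$ by $\beta\sigma^2$.

Let $\mathcal E^*$ be the infimum of (1) over all models. For fixed $f$ the best encoder is the true posterior, so this is maximum likelihood with exact inference. For every $l\ge1$,
$$\mathcal E^*=\inf_V\Big\{\frac{\operatorname{mmse}(X|V)}{2\sigma^2}+I(X;V)\Big\},\tag{2}$$
where $V$ ranges over random vectors coupled with $X$. Indeed, one inequality follows from $R\ge I(X;Z)$. For the other, write the law of $V$ as the image of $\gamma_l$ under a measurable map $g$, and draw $Z$ from $\gamma_l$ conditioned on $g(Z)=V$. Then $Z\sim\gamma_l$ and $R=I(X;V)$.

A *Gaussian encoder* is one for which each $q(\cdot|x)$ is Gaussian with diagonal covariance. Its mean and variances are arbitrary measurable functions of $x$. Let $\mathcal E^{\mathrm G}_l$ be the infimum of (1) over models with a Gaussian encoder and $l$ latent units.

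### 2.2 Posterior Collapse

We measure collapse by $R$. If $R>\epsilon$, then $\epsilon$-posterior collapse in the sense of Kinoshita et al. (2023), with the KL criterion, does not occur. If $R\le\epsilon\delta$, then the encoder is within $\epsilon$ of the prior on all but a fraction $\delta$ of the data.

**Definition 2.1 (deficit).** The deficit of a model is $\eta=\mathcal E(q,f)-\mathcal E^*$. For a model with a Gaussian encoder, we also set $\eta_{\mathrm G}=\mathcal E(q,f)-\mathcal E_l^{\mathrm G}$.

Our bounds hold for each model in terms of its deficit, so an optimum need not exist.

## 3 Theoretical Analysis

### 3.1 Assumptions and Problem Setting

#### 3.1.1 Generative Model

**Assumption 3.1.** We have $\mathbb E|X|^2<\infty$, and the model under consideration has finite loss.

No smoothness or manifold structure is assumed. Recall that $f$ is *$L$-inverse Lipschitz* if $|f(z)-f(z')|\ge L|z-z'|$ for all $z,z'$. A *Brenier map* is the gradient of a convex function. If $h$ is convex, then $Lz+\nabla h(z)$ has both properties.

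#### 3.1.2 Criterion

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $X$. Define
$$\mathcal K=\big\{\mathbb E[G|X]:G\sim\gamma_d\text{ is coupled with }X\big\},\qquad w(S)=\sup\mathbb E\langle S,G\rangle,$$
where the supremum is over couplings of $S$ with $G\sim\gamma_d$. By Strassen's theorem, $\mathcal K$ consists of those $\zeta\in\mathcal H$ with $\mathbb E\phi(\zeta)\le\mathbb E\phi(G)$ for every convex $\phi$. Thus $L\mathcal K$ contains the features of the data that are no more spread out than Gaussian noise of size $L$.

**Definition 3.2 (signal).** Let $L\zeta_L$ be the projection of $X-\mathbb EX$ onto $L\mathcal K$ in $\mathcal H$. The signal at level $L>0$ is the remainder $S_L$ in
$$X=\mathbb EX+L\zeta_L+S_L.\tag{3}$$

**Proposition 3.3.** *The set $\mathcal K$ is closed and convex, with support function $w$. The decomposition (3) is the unique one satisfying $\zeta_L\in\mathcal K$ and $\mathbb E\langle S_L,\zeta_L\rangle=w(S_L)$. There are a convex function $h$ and a coupling of $X$ with $G$ such that*
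$$S_L=\nabla h(G),\qquad X-\mathbb EX=\mathbb E\big[LG+\nabla h(G)\,\big|\,X\big].$$

The centered data are therefore the conditional mean of the output of an $L$-inverse Lipschitz Brenier map. We measure the signal by two functionals.

**Definition 3.4.** For a random vector $Y$ with an independent copy $Y'$, and for $\rho>0$, let
$$\Psi(Y,\rho)=-\mathbb E\log\mathbb E\Big[e^{-|Y-Y'|^2/(4\rho^2)}\,\Big|\,Y\Big],$$
$$\Lambda(Y,\rho)=\log\Big(1+\inf_y\mathbb E\log\big(1+|Y-y|^2/\rho^2\big)\Big).$$
We set $\Psi_L=\Psi(S_L,L)$ and $\Lambda_L=\Lambda(S_L,L)$.

The functional $\Psi$ is an entropy at resolution $\rho$, of the type used by Haussler and Opper (1997). It is close to $\log k$ for $k$ equally likely, widely separated values. Both $\Psi_L$ and $\Lambda_L$ vanish exactly when $S_L=0$.

### 3.2 Theoretical Guarantee

**Theorem 3.5 (exact inference).** *Under Assumption 3.1, every model satisfies*
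$$\tfrac13\Psi_{3\sigma}-\eta\;\le\;I(X;Z)\;\le\;R\;\le\;3\Psi_{\sigma/2}+2\eta.$$
*Moreover, $\operatorname{mmse}(S_{3\sigma}|Z)\le20\sigma^2\big(I(X;Z)+\eta\big)$.*

The last inequality describes what the latent variable retains. The signal can be recovered from it with squared error $O(\sigma^2)$ per nat, however large the signal or the dimension is.

**Theorem 3.6 (Gaussian encoders).** *There are universal constants $c,C,C_1>0$ such that, under Assumption 3.1 and for every $l\ge1$, every model with a Gaussian encoder satisfies*
$$c\,(\Psi_{C_1\sigma}+\Lambda_{C_1\sigma})-\eta_{\mathrm G}\;\le\;R\;\le\;C\,(\Psi_{\sigma/2}+\Lambda_{\sigma/2})+2\eta_{\mathrm G}.$$
*Moreover, $\operatorname{mmse}(S_{C_1\sigma}|Z)\le C\sigma^2(R+\eta_{\mathrm G})$.*

Neither theorem has an additive constant, so both remain informative arbitrarily close to collapse. The term $\Lambda$ is what a Gaussian encoder pays to keep the tails of very distant data points from overlapping.

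**Remark 3.7.** The lower bounds come from conditioning on $Z$. The pair $(S_L,G)$ lies on the graph of a Brenier map, so it remains an optimal coupling after any conditioning. Meanwhile, conditioning on $Z$ moves the law of $G$ by at most $\sqrt{2I(X;Z)}$ in root mean square Wasserstein distance. If $I(X;Z)$ is small, any signal that $Z$ has missed is therefore still strongly correlated with the data. A noisy measurement of that signal would then improve the ELBO.

**Corollary 3.8 (threshold).** *Let $L_*=\inf\{L:S_L=0\}\in[0,\infty]$. If $\sigma>L_*$, then total collapse is optimal in both classes of encoders, and every model has $R\le\eta/(1-L_*^2/\sigma^2)$. If $\sigma<L_*/\max(3,C_1)$, then in both classes $R$ stays bounded away from zero as the deficit tends to zero.*

**General Case.** Let the likelihood be an exponential family with log-density $\langle T(x),f(z)\rangle-A(f(z))$ relative to a base measure, where $T$ and $f$ take values in $\mathbb R^t$. The loss is now $\mathbb E[A(f(Z))-\langle T(X),f(Z)\rangle]+R$. We require $T(X)$ and $f(Z)$ to be square-integrable, and we define the signal from $T(X)$ in place of $X$.

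**Theorem 3.9.** *Suppose that $\nabla^2A\preceq\sigma^2I_t$ on $\mathbb R^t$. Then the lower bound and the recovery bound of Theorem 3.5 hold. Those of Theorem 3.6 hold with $\eta_{\mathrm G}$ replaced by $\mathcal E(q,f)-\mathcal E^{\mathrm G}_{2l}$.*

This covers products of Bernoulli distributions ($\sigma^2=1/4$) and of categorical distributions ($\sigma^2=1/2$).

**Cost of the Inverse Lipschitz Constraint.** We return to the Gaussian likelihood. By Theorem 3.5, any method that raises $R$ above $3\Psi_{\sigma/2}$ loses at least half a nat of ELBO per additional nat. For the method of Kinoshita et al. (2023), we can say more.

**Corollary 3.10.** *Every model whose decoder is $L$-inverse Lipschitz has*
$$\eta\ge\frac l{16}\log\Big(1+\frac{L^2}{\sigma^2}\Big)-\frac98\Psi_{\sigma/2}.$$
*If $l=d$, the infimum of $\eta$ over $L$-inverse Lipschitz Brenier decoders is at most $\frac d2\log(1+L^2/\sigma^2)$.*

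For $l=d$, the cost therefore has order exactly $d\log(1+L^2/\sigma^2)$ once this quantity exceeds $36\Psi_{\sigma/2}$.

### 3.3 Discussion

These results separate the proposed causes of collapse. If $\Psi_{\sigma/2}$ is small, the model itself prefers collapse. If $\Psi_{C_1\sigma}$ is large, neither the model nor the Gaussian variational family explains it. A collapsed network then has an ELBO deficit of order at least $\Psi_{C_1\sigma}$, due to its capacity or its training.

The results also have limits. Deficits are measured against all measurable encoders and decoders, so for an empirical law the optimum may memorize the sample. We make no claim about training dynamics or the number of active units. The upper bounds require a Gaussian likelihood. Finally, the two sides use different levels $L$, and $\Psi_L$ can change quickly between them. Section 5 shows that some gap between the levels is unavoidable.

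## 4 Implementation

### 4.1 Computing the Signal

By Moreau's decomposition, $S_L$ minimizes $\frac12\|X-\mathbb EX-S\|^2+Lw(S)$. For centered data $x_1,\dots,x_n$, Kantorovich duality turns this into
$$\min_{s_i\in\mathbb R^d,\ r_i\in\mathbb R}\ \frac1n\sum_{i=1}^n\Big(\frac12|x_i-s_i|^2+Lr_i\Big)+L\,\mathbb E\max_i\big(\langle s_i,G\rangle-r_i\big).\tag{4}$$
This problem is jointly convex. At a solution, $S_L(x_i)=s_i$ and $h(z)=\max_i(\langle s_i,z\rangle-r_i)$.

There is a solution with $|s_i|\le\sqrt n\|X\|$ and $0\le r_i\le n\sqrt d\|X\|$. To see this, normalize $\min_ir_i=0$ and use $\|S_L\|\le\|X\|$ and $w(S_L)\le\sqrt d\|X\|$. After minimizing over $r$, the objective is strongly convex in $s$. Projected stochastic subgradient descent (Nemirovski et al., 2009) therefore finds $S_L$ to expected error $\epsilon$ in time polynomial in $n,d,\|X\|,L$ and $1/\epsilon$.

### 4.2 An Encoder Built from the Signal

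Let $S=S_{\sqrt8\sigma}$ and $s\ge0$. Encode $x$ by $\mathcal N(sS(x),I_d)$, take the resulting Gaussian mixture as the prior, and decode by the conditional mean. Let $\Delta_s(\sigma)$ be the ELBO gain of this model over total collapse. Let $\Delta^*(\sigma)$ be the supremum of the gain over all models.

**Proposition 4.1.** $\displaystyle\ \sup_{s\ge0}\Delta_s(\sigma)\ge\frac{\|S_{\sqrt8\sigma}\|^2}{2\sigma^2}\ge\Delta^*(3\sigma).$

Solving (4) and tuning one scalar thus gains at least as much as the global optimum gains at three times the noise level.

## 5 Examples

Each signal below is verified by the characterization in Proposition 3.3.

### 5.1 Gaussian Data

If $X\sim\mathcal N(0,\operatorname{diag}(\lambda_j))$, then $(S_L)_j=(1-L/\sqrt{\lambda_j})_+X_j$. With $a_j=(\sqrt{\lambda_j}-L)_+^2/(2L^2)$,
$$\Psi_L=\frac12\sum_j\Big(\log(1+a_j)+\frac{a_j}{1+a_j}\Big).$$
This recovers the linear formula up to constants. Directions of variance below $L^2$ contribute nothing, however many there are.

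### 5.2 Sparse Data

Let $X$ be uniform on the $2d$ points $\pm\sqrt d\,e_j$. Its covariance is $I_d$, so the spectral criterion predicts collapse for $\sigma>1$. Coupling $X$ with the position and sign of the largest coordinate of $G$ in absolute value gives
$$S_L=(1-L/L_*)_+X,\qquad L_*=\frac{\sqrt d}{\mathbb E\max_j|G_j|}\sim\sqrt{\frac d{2\log d}}.$$
We always have $\Psi_L\le\log(2d)$. For large $d$ and $L\le L_*/4$, we also have $\Psi_L\ge\log d$. Hence, throughout $1<\sigma<c\sqrt{d/\log d}$, the optimal KL term has order $\log d$ in both classes of encoders.

### 5.3 Two Points

If $X=\pm a$ with equal probabilities, then $L_*=a\sqrt{\pi/2}$ and $S_L=(1-L/L_*)_+X$. As $a/\sigma\to\infty$, the optimal KL term stays bounded under exact inference. With Gaussian encoders it has order $\log\log(a/\sigma)$.

Since $\cosh u\le e^{u^2/2}$, collapse is optimal here whenever $\sigma\ge a$. For Gaussian data it is optimal only when $\sigma\ge L_*$. No single level proportional to $\sigma$ can therefore serve on both sides of Theorem 3.5.

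## 6 Conclusion

Under a Gaussian likelihood, the KL term of a nearly optimal nonlinear VAE is determined by the entropy of the part of the data that Gaussian noise cannot dominate, up to universal factors in its size and in the noise level. This part is the nonlinear term of an inverse Lipschitz Brenier map, and a convex program computes it. Gaussian encoders change the constants and add one doubly logarithmic term. Matching upper bounds for discrete likelihoods, and a version for networks of prescribed size, remain open.

## A Proof of Theorems and Propositions

We say that $U$ is *drawn from* $Y$ if, given $Y$, it is independent of the variables introduced before it. We use the following standard facts.

- **Gibbs' principle.** $\mathbb E_Qg\le D(Q\|P)+\log\mathbb E_Pe^g$, with equality when $Q\propto e^gP$.
- **Optimal couplings** (Villani, 2009). A coupling of square-integrable laws maximizes the expected inner product if and only if it is concentrated on the subdifferential of a convex function.
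- **Talagrand's inequality** (Villani, 2009). $W_2^2(Q,\gamma_d)\le2D(Q\|\gamma_d)$.
- **The I-MMSE formula** (Guo et al., 2005). If $\|S\|<\infty$, then $I(S;sS+N)=\int_0^su\operatorname{mmse}(S|uS+N)\,du$.

### A.1 Proof of Proposition 3.3

The couplings of $\mu$ and $\gamma_d$ form a convex, weakly compact set, and $\mathbb E[G|X]$ depends affinely on the coupling. Hence $\mathcal K$ is convex. For bounded continuous $g$, uniform integrability shows that $\mathbb E[Gg(X)]$ is weakly continuous in the coupling. Passing to a convergent subsequence of couplings shows that $\mathcal K$ is closed.

Every coupling of $S\in\mathcal H$ with $G$ extends to a coupling of $X$ with $G$, so the support function of $\mathcal K$ is $w$. The stated characterization is then the optimality condition for projection in a Hilbert space.

Choose $G$ with $\zeta_L=\mathbb E[G|X]$. Then $\mathbb E\langle S_L,G\rangle=w(S_L)$, so $S_L\in\partial h(G)$ for some convex $h$. Since $G$ has a density, $S_L=\nabla h(G)$ almost surely. The last identity follows from (3). ∎

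### A.2 Proof of Theorem 3.5

**Lemma A.1.** *For any coupling of a square-integrable $Y$ with $Z$,*
$$\Psi(Y,\rho)\le I(Y;Z)+\frac{\operatorname{mmse}(Y|Z)}{2\rho^2}.$$
*There is also a $U$ drawn from $Y$ with $I(Y;U)+\|Y-U\|^2/(4\rho^2)\le\Psi(Y,\rho)$.*

*Proof.* By Gibbs' principle, $\Psi(Y,\rho)$ is the minimum over kernels $P_{U|Y}$ of
$$\mathbb E\,D(P_{U|Y}\|P_Y)+\frac{\|Y-U\|^2}{4\rho^2}.$$
The first term is at least $I(Y;U)$, so the minimizer proves the second claim. For the first claim, draw $U$ from $Z$ according to $P_{Y|Z}$. Then $U\sim P_Y$, $I(Y;U)\le I(Y;Z)$ and $\|Y-U\|^2=2\operatorname{mmse}(Y|Z)$. ∎

In Lemmas A.2 and A.4, $Z$ is any random vector coupled with $X$, and $S\in\mathcal H$. We write
$$\tilde S=S-\mathbb E[S|Z],\qquad e=\|\tilde S\|,\qquad I=I(X;Z),\qquad M=\mathbb E\,w(S|Z),$$
where $w(S|Z)$ is $w$ evaluated at the conditional law of $S$. Note that $0\le M\le e\sqrt d$.

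**Lemma A.2 (localization).**

(a) *For $\zeta\in\mathcal K$, we have $\|\mathbb E[\zeta|Z]\|^2\le2I$ and $\mathbb E\langle\zeta,\tilde S\rangle\le M+e\sqrt{2I}$.*

(b) *For $S=S_L$, we have $\mathbb E\langle X,\tilde S\rangle\ge e^2+LM-Le\sqrt{2I}$.*

(c) *For $S=S_L$ and every $W\in L\mathcal K$, we have $e\le\operatorname{mmse}(X-W|Z)^{1/2}+2L\sqrt{2I}$.*

*Proof.* Draw $G$ from $X$ so that $\zeta=\mathbb E[G|X]$, and let $Q_z$ be the law of $G$ given $Z=z$. Talagrand's inequality and data processing give
$$\mathbb E\,W_2^2(Q_Z,\gamma_d)\le2I(G;Z)\le2I.$$
Since $\mathbb E[\zeta|Z]$ is the mean of $Q_Z$, the first claim follows.

Let $M_z$ be the maximal expected inner product between $Q_z$ and the law of $\tilde S$ given $Z=z$. The functional $w$ is invariant under translation. Gluing couplings and applying Cauchy–Schwarz therefore gives
$$|M_z-w(S|Z=z)|\le\mathbb E\big[|\tilde S|^2\,\big|\,Z=z\big]^{1/2}\,W_2(Q_z,\gamma_d).$$
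Thus $|\mathbb EM_Z-M|\le e\sqrt{2I}$. Also $\mathbb E\langle\zeta,\tilde S\rangle=\mathbb E\langle G,\tilde S\rangle\le\mathbb EM_Z$, which proves (a).

If $S=S_L$ and $\zeta=\zeta_L$, then $S=\nabla h(G)$. This relation persists given $Z=z$, so the conditional coupling is optimal. Hence $\mathbb E\langle\zeta_L,\tilde S\rangle=\mathbb EM_Z\ge M-e\sqrt{2I}$, and (3) gives (b).

By (a) and (b), $\mathbb E\langle X-W,\tilde S\rangle\ge e^2-2Le\sqrt{2I}$. The left side is at most $e\operatorname{mmse}(X-W|Z)^{1/2}$, which proves (c). ∎

The next lemma is the area argument of Zadik (2026) and Pathak and Zhivotovskiy (2026). We include a proof.

**Lemma A.3.** *If $\|S\|<\infty$, then*
$$\int_0^\infty\frac{I(S;sS+N)}{s^2}\,ds=\int_0^\infty\operatorname{mmse}(S|sS+N)\,ds\le2w(S).$$

*Proof.* The equality follows from the I-MMSE formula and Tonelli's theorem.

Suppose first that $S$ has finite support. By Kantorovich duality, there is a function $r$ on the support with $w(S)=\mathbb E\max_y(\langle y,N\rangle-r(y))+\mathbb E\,r(S)$. For $N$ independent of $S$, set
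$$F(s)=\max_y\Big\{\langle y-S,N\rangle-\frac s2|y-S|^2-r(y)+r(S)\Big\}.$$
Then $F\ge0$ and $\mathbb EF(0)=w(S)$. With a fixed rule for ties, the maximizer $\hat y_s$ is a function of $sS+N$. The function $F$ is piecewise linear, and $F'(s)=-\frac12|\hat y_s-S|^2$ almost everywhere. Hence $\int_0^\infty\|\hat y_s-S\|^2ds\le2w(S)$, which proves the claim.

In general, approximate $S$ in $L^2$ by finitely supported vectors. The functional $w$ is continuous in $L^2$, and mutual information is weakly lower semicontinuous. Fatou's lemma, applied to the first integral, completes the proof. ∎

**Lemma A.4.** *Let $W\in\mathcal H$, $\tau>0$ and $\eta\ge0$. Let $U_s=sS+N$, with $N$ independent of $(X,Z)$. Suppose that for all $s>0$,*
$$v(s):=\operatorname{mmse}(W|Z)-\operatorname{mmse}(W|Z,U_s)\le2\tau^2\big(I(S;U_s|Z)+\eta\big).$$
*Then $\mathbb E\langle W,\tilde S\rangle\le\sqrt8\,\tau M+\tau e\sqrt{2\eta}$.*

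*Proof.* Put $m(s)=\operatorname{mmse}(S|Z,U_s)$ and $J=\int_0^\infty m(s)\,ds$. Lemma A.3, applied conditionally on $Z$, gives
$$\int_0^\infty\frac{I(S;U_s|Z)}{s^2}\,ds=J\le2M.$$

Let $(B_u)$ be an independent Brownian motion. Let $\mathcal F_s$ be generated by $Z$ and $(uS+B_u)_{u\le s^2}$. The endpoint of this path is sufficient for $X$, so conditioning on $\mathcal F_s$ is equivalent to conditioning on $(Z,U_s)$. The increments of the martingales $\mathbb E[W|\mathcal F_s]$ and $\mathbb E[S|\mathcal F_s]$ therefore have squared norms given by the increments of $v$ and $-m$. The second martingale converges to $S$, since $m(s)\le d/s^2$.

Fix $a,\delta>0$, and let $s_k=k\delta$ and $b_k=\sqrt2\,\tau(s_k+a)$. Orthogonality of increments and the arithmetic–geometric mean inequality give
$$\mathbb E\langle W,\tilde S\rangle\le\sum_{k\ge0}\Big[\frac{v(s_{k+1})-v(s_k)}{2b_k}+\frac{b_k}2\big(m(s_k)-m(s_{k+1})\big)\Big].$$
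The functions $v$ and $m$ are bounded and monotone, with $v(0)=0$ and $m(0)=e^2$. Summing by parts and letting $\delta\to0$ yields
$$\mathbb E\langle W,\tilde S\rangle\le\frac1{\sqrt8\,\tau}\int_0^\infty\frac{v(s)\,ds}{(s+a)^2}+\frac\tau{\sqrt2}(ae^2+J)\le\sqrt2\,\tau J+\frac\tau{\sqrt2}\Big(\frac\eta a+ae^2\Big).$$
Take the infimum over $a$. ∎

**Lemma A.5.** *Let $U$ be drawn from $X$, and let $r\ge I(X;U)$. If $\mathcal E(q,f)\le\operatorname{mmse}(X|U)/(2\sigma^2)+r+\eta$, then*
$$R\le3r+\frac2{\sigma^2}\operatorname{mmse}(S_{\sigma/2}|U)+2\eta.$$

*Proof.* Let $L=\sigma/2$. Conditional independence gives $I(X;Z,U)\le R+r$. By (3) and Lemma A.2(a),
$$\begin{aligned}\operatorname{mmse}(X|U)-\operatorname{mmse}(X|Z)&\le\|\mathbb E[X|Z,U]-\mathbb E[X|U]\|^2\\&\le2\operatorname{mmse}(S_L|U)+2L^2\|\mathbb E[\zeta_L|Z,U]\|^2\\&\le2\operatorname{mmse}(S_L|U)+\sigma^2(R+r).\end{aligned}$$
The hypothesis now gives $R\le r+\eta+\operatorname{mmse}(S_L|U)/\sigma^2+(R+r)/2$. ∎

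**Proof of Theorem 3.5.** Let $S=S_{3\sigma}$. Applying (2) with $V=(Z,U_s)$ gives
$$\frac{\operatorname{mmse}(X|Z)}{2\sigma^2}+I\le\mathcal E(q,f)\le\frac{\operatorname{mmse}(X|Z,U_s)}{2\sigma^2}+I+I(S;U_s|Z)+\eta.$$
So Lemma A.4 applies with $W=X$ and $\tau=\sigma$. Together with Lemma A.2(b), it yields
$$e^2+3\sigma M-3\sigma e\sqrt{2I}\le\sqrt8\,\sigma M+\sigma e\sqrt{2\eta}.$$
Hence $e\le3\sigma\sqrt{2I}+\sigma\sqrt{2\eta}$, and so $e^2\le20\sigma^2(I+\eta)$. By Lemma A.1,
$$\Psi_{3\sigma}\le I+\frac{e^2}{18\sigma^2}\le3(I+\eta).$$

For the upper bound, take $U$ from Lemma A.1 with $Y=S_{\sigma/2}$ and $\rho=\sigma/2$. Then $I(X;U)+\operatorname{mmse}(S_{\sigma/2}|U)/\sigma^2\le\Psi_{\sigma/2}$. By (2), Lemma A.5 applies with $r=I(X;U)$. ∎

### A.3 Proof of Theorem 3.6

We first pass from $\Psi$ to a quantizer, and then from a quantizer to one Gaussian unit. The first step uses rejection sampling, as in Harsha et al. (2010), with a modification that removes the additive constant.

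**Lemma A.6.** *For every square-integrable $Y$ and every $\rho>0$, there is a countably valued function $\bar Y$ of $Y$ with $H(\bar Y)+\|Y-\bar Y\|^2/\rho^2\le C\Psi(Y,\rho)$.*

*Proof.* Write $\delta(y,y')=|y-y'|/(2\rho)$, $\psi(y)=-\log\mathbb E\exp(-\delta(y,Y)^2)$ and $\Psi=\mathbb E\psi(Y)$. Choose $y_0$ with $\psi(y_0)\le\Psi$. Since $\min(u,1)\le2(1-e^{-u})$,
$$\alpha:=\mathbb P(\delta(Y,y_0)\ge1)\le\mathbb E\min(\delta(Y,y_0)^2,1)\le2\Psi.$$
Let $\mathcal A=\{y:\delta(y,y_0)^2>4\psi(y)+4\}$ and $p=\mathbb P(Y\in\mathcal A)\le\alpha$. Outside $\mathcal A$, set $\bar Y=y_0$. This contributes at most $4\Psi+8\Psi$ to $\mathbb E\,\delta(Y,\bar Y)^2$.

If $y\in\mathcal A$ and $\delta(Y,y_0)<1$, then $\delta(y,Y)\ge\delta(y,y_0)/2$. Hence $e^{-\psi(y)}\le e^{-\psi(y)-1}+\alpha$, which gives $\log(1/\alpha)\le\psi(y)+1$ on $\mathcal A$. If $p>0$, the entropy of the event $\{Y\in\mathcal A\}$ is therefore at most
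$$p+p\log\frac1p\le\alpha+p\log\frac1\alpha\le2\alpha+\Psi\le5\Psi.$$

Now take independent copies $Y_k$ of $Y$ and independent uniform variables $u_k\in[0,1]$. Let $K(y)$ be the first $k$ with $u_k\le\exp(-\delta(y,Y_k)^2)$. It is geometric with mean $e^{\psi(y)}$, so $\mathbb E\log K(y)\le\psi(y)$. The equality case of Gibbs' principle gives $\mathbb E\,\delta(y,Y_{K(y)})^2\le\psi(y)$.

Fix a realization of $(Y_k,u_k)_k$ for which $\mathbb E[\log K(Y)+\delta(Y,Y_{K(Y)})^2]\le2\Psi$, and set $\bar Y=Y_{K(Y)}$ on $\mathcal A$. Since $\sum_k1/(2k^2)\le1$,
$$H(\bar Y)\le5\Psi+\mathbb E\big[\log(2K(Y)^2);\,Y\in\mathcal A\big]\le11\Psi.\qquad∎$$

We will repeatedly use
$$\log(1+|a+b|^2)\le2\log(1+|a|^2)+2\log(1+|b|^2).\tag{5}$$

**Lemma A.7.** *Let $Y\in\mathcal H$ be countably valued with finite entropy, and let $\rho>0$. There is a Gaussian encoder with one unit, whose output $U$ is drawn from $Y$ and whose KL term $R_U$ satisfies*
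$$R_U\le C\big(H(Y)+\Lambda(Y,\rho)\big),\qquad\operatorname{mmse}(Y|U)\le C\rho^2H(Y).$$

*Proof.* Write $Y=y_K$, with $\mathbb P(K=k)=p_k$ and $p_1\ge p_2\ge\cdots$. Note that $1-p_1\le\log(1/p_1)\le H(Y)$.

Let $b_k=\log(1+|y_k-y_1|^2/\rho^2)$. For any $y$, (5) gives $\mathbb Eb_K\le(4/p_1)\,\mathbb E\log(1+|Y-y|^2/\rho^2)$. Hence
$$\log(1+\mathbb Eb_K)\le H(Y)+4\Lambda(Y,\rho).$$
Let $a_k$ be the least element of $\{4,4^2,\dots\}$ with $a_k^2\ge4b_k$. Then $a_k^2\le16+64b_k$.

For $k\ge2$, choose disjoint intervals $J_k\subset[a_k,2a_k]$ of length $a_kp_k$, with midpoints $m_k$, and put $s_k=p_k/2$. Let $J_1$ be the rest of the line, with $m_1=0$ and $s_1=1$. Define $U_0=m_K+s_KN$ and $U=U_0/\|U_0\|$. Then
$$R_U=\tfrac12\log\|U_0\|^2-\mathbb E\log s_K\le\tfrac12\log\big(1+64(1-p_1)+256\,\mathbb Eb_K\big)+2H(Y),$$
which proves the first bound.

Estimate $Y$ by $y_j$ when $U_0\in J_j$. Given $K=1$, the mean squared error is at most
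$$\sum_{j\ge2}a_jp_j\frac{e^{-a_j^2/2}}{\sqrt{2\pi}}\,\rho^2e^{a_j^2/4}\le\rho^2(1-p_1).$$
Suppose that $K=k\ge2$ and $U_0\in J_j$ with $j\ne k$. Leaving $J_k$ forces $|N|\ge a_k$. If $a_j>a_k$, then also $|U_0-m_k|\ge a_j/2$, and so $|N|\ge a_j$. In either case,
$$|y_j-y_k|^2\le4\rho^2e^{\max(b_j,b_k)}\le4\rho^2e^{N^2/4}.$$
The mean squared error given $K=k$ is thus at most $4\sqrt2\rho^2$. Summing over $k$ proves the second bound. ∎

The term $\Lambda$ is unavoidable for every Gaussian encoder.

**Lemma A.8.** *For a Gaussian encoder of any latent dimension, every $Y\in\mathcal H$ and every $\rho>0$,*
$$\Lambda(Y,\rho)\le C\big(R+\operatorname{mmse}(Y|Z)/\rho^2\big).$$

*Proof.* Write $q_x=q(\cdot|x)$ and $k(x)=D(q_x\|\gamma_l)$. We first show that
$$D(q_x\|q_{x_0})\le5\,e^{1+2k(x_0)}\big(k(x)+k(x_0)\big).\tag{6}$$
By summing over coordinates, it suffices to treat $l=1$. Let the means be $m,m_0$ and the variances be $u,u_0$. Put $\phi(u)=u-1-\log u$ and $b=e^{1+2k(x_0)}$. Then $2k(x)=m^2+\phi(u)$, $1/u_0\le b$, and
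$$2D(q_x\|q_{x_0})=\frac{(m-m_0)^2}{u_0}+\phi(u)+\phi(1/u_0)+(u-1)(1/u_0-1).$$
The inequality $(u-1)^2\le2\max(1,u)\phi(u)$ gives
$$|u-1|\le2\phi(u)+\sqrt{2\phi(u)},\qquad|1/u_0-1|\le b\min\big(1,\sqrt{2\phi(u_0)}\big),$$
and $\phi(1/u_0)\le(u_0-1)^2/u_0\le2b\,\phi(u_0)$. Substitution proves (6).

Now let $\hat Y=\mathbb E[Y|Z]$, $\varepsilon(x)=\mathbb E_{q_x}|Y(x)-\hat Y|^2/\rho^2$ and $r=R+\mathbb E\varepsilon(X)$. Choose $x_0$ with $k(x_0)+\varepsilon(x_0)\le r$, and put $y=Y(x_0)$. By Gibbs' principle,
$$\mathbb E_{q_x}\log\big(1+|\hat Y-y|^2/\rho^2\big)\le D(q_x\|q_{x_0})+\log(1+\varepsilon(x_0)).$$
Combine this with (5) and (6), and average over $x$:
$$\mathbb E\log\big(1+|Y-y|^2/\rho^2\big)\le4r+20\,r\,e^{1+2r}\le60\,r\,e^{2r}.$$
Hence $\Lambda(Y,\rho)\le62r$. ∎

The next lemma uses entropy-constrained quantization (Chou et al., 1989).

**Lemma A.9.** *There is a universal $C_0$ with the following property. For $V\in\mathcal H$ and $\kappa,\epsilon>0$, there are finitely valued $Y,W\in\mathcal H$ such that*

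(a) *$\mathbb E[V|Y]=Y$ and $\|V-Y-W\|\le\epsilon$;*

(b) *$H(Y)\le C\Psi(Y,\kappa)$;*

(c) *$\|\mathbb E[W|Y,Z]\|^2\le C\kappa^2I(X;Z)$ for every $Z$ coupled with $X$, and $W\in C_0\kappa\mathcal K$.*

*Proof.* Choose a finite partition $\mathcal P$ of the data space with $\|V-\mathbb E[V|\mathcal P]\|\le\epsilon$. Among its coarsenings, let $\mathcal Q$ maximize $\|\mathbb E[V|\mathcal Q]\|^2-\kappa^2H(\mathcal Q)$. Put $Y=\mathbb E[V|\mathcal Q]$ and $W=\mathbb E[V|\mathcal P]-Y$. Cells of positive mass have distinct means, since otherwise merging them would help. So $Y$ generates $\mathcal Q$, and (a) holds.

Any function $\bar Y$ of $Y$ defines a competing partition, which gives $\kappa^2H(Y)\le\kappa^2H(\bar Y)+\|Y-\bar Y\|^2$. Lemma A.6 now proves (b).

Fix a cell of $\mathcal Q$, a unit vector $u$ and $t>0$. Let $\alpha$ be the conditional probability of $\{\langle u,W\rangle>t\}$ in that cell. Splitting the cell along this event cannot help, so
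$$\alpha t^2\le\kappa^2\alpha\big(1+\log(1/\alpha)\big),\qquad\text{that is,}\qquad\alpha\le\exp(1-t^2/\kappa^2).$$
Also $W$ is centered in each cell. A centered variable with such tails on both sides is subgaussian (Vershynin, 2018, Proposition 2.5.2). Thus $\mathbb E[e^{\langle\theta,W\rangle}|Y]\le e^{C\kappa^2|\theta|^2}$ for all $\theta$. Gibbs' principle, optimized over $\theta$, yields
$$\|\mathbb E[W|Y,Z]\|^2\le C\kappa^2I(W;Z|Y)\le C\kappa^2I(X;Z).$$

In particular, $\|\mathbb E[W|sS+N]\|^2\le C\kappa^2I(S;sS+N)$ for every $S\in\mathcal H$. Lemma A.4, with constant $Z$ and $\eta=0$, gives $\mathbb E\langle W,S\rangle\le C_0\kappa\,w(S)$. Since $w$ is the support function of the closed convex set $\mathcal K$, we conclude that $W\in C_0\kappa\mathcal K$. ∎

**Choice of constants.** Let $B\ge1$. Take $Y$ from Lemma A.9 with $\kappa=B\sigma$, and take $U$ from Lemma A.7 with $\rho=\sqrt B\sigma$. Consider any Gaussian encoder, with output $Z$ and KL term $R$, and put $m=\operatorname{mmse}(Y|Z)$. Lemmas A.9(b), A.1 and A.8 give
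$$H(Y)\le C(R+m/\kappa^2),\qquad\Lambda(Y,\rho)\le C(R+m/\rho^2).$$
Hence $\operatorname{mmse}(Y|U)+2\sigma^2R_U\le CB\sigma^2R+Cm/B$, with $C$ independent of $B$. We fix a universal $B$ so large that
$$\operatorname{mmse}(Y|U)+2\sigma^2R_U\le\tfrac14\operatorname{mmse}(Y|Z)+C\sigma^2R,\tag{7}$$
and we set $C_1=C_0B$.

**Proof of Theorem 3.6.** Apply this construction with $V=X$. Let $\hat X=\mathbb E[X|Z]$. By Lemma A.9(a) and (c),
$$\begin{aligned}\operatorname{mmse}(X|Z)&=\|X-Y\|^2+\|Y-\hat X\|^2+2\,\mathbb E\big\langle\mathbb E[X-Y|Y,Z],\,Y-\hat X\big\rangle\\&\ge\|X-Y\|^2+\tfrac12m-C(\sigma^2R+\epsilon^2).\end{aligned}$$

The encoder of $U$, padded with $l-1$ units equal to the prior, is admissible in $\mathcal E_l^{\mathrm G}$. Since $U$ is drawn from $Y=\mathbb E[X|Y]$, we have $\operatorname{mmse}(X|U)=\|X-Y\|^2+\operatorname{mmse}(Y|U)$. Therefore
$$\operatorname{mmse}(X|Z)\le\|X-Y\|^2+\operatorname{mmse}(Y|U)+2\sigma^2(R_U+\eta_{\mathrm G}).$$
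These two bounds and (7) give $m\le C\sigma^2(R+\eta_{\mathrm G})+C\epsilon^2$.

Let $L=C_1\sigma$. Then $W\in L\mathcal K$ and $\operatorname{mmse}(X-W|Z)^{1/2}\le\sqrt m+\epsilon$. Applying Lemma A.2(c) and letting $\epsilon\to0$, we obtain
$$\operatorname{mmse}(S_L|Z)\le C\sigma^2(R+\eta_{\mathrm G}).$$
Lemmas A.1 and A.8 now give $\Psi_L+\Lambda_L\le C(R+\eta_{\mathrm G})$, which implies the lower bound.

For the upper bound, let $\rho=\sigma/2$, and quantize $S_\rho$ to $\bar S$ by Lemma A.6. By (5), $\Lambda(\bar S,\rho)\le2\Lambda_\rho+C\Psi_\rho$. Lemma A.7, applied to $\bar S$, gives a one-unit encoder with
$$R_U\le C(\Psi_\rho+\Lambda_\rho),\qquad\operatorname{mmse}(S_\rho|U)\le C\sigma^2\Psi_\rho.$$
Apply Lemma A.5 with $r=R_U$ and with $\eta_{\mathrm G}$ in place of $\eta$. ∎

### A.4 Proof of Theorem 3.9

Write $T=T(X)$ and $\hat T=\nabla A(f(Z))$. The space $\mathcal H$ now consists of $\mathbb R^t$-valued functions of $X$. All lemmas except A.5 remain valid, with $T$ replacing $X$ in (3) and in Lemma A.2(b) and (c).

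Append to $Z$ a latent variable $U$ drawn from $X$, and add $\sigma^{-2}\mathbb E[T-\hat T|Z,U]$ to the decoder. Since $\nabla^2A\preceq\sigma^2I_t$, the reconstruction loss falls by at least
$$\frac1{2\sigma^2}\,\|\mathbb E[T-\hat T|Z,U]\|^2.\tag{8}$$

*Exact inference.* As in (2), the new model can be realized with KL term at most $R+I(X;U|Z)$. So (8) is at most $I(X;U|Z)+\eta$. The squared norm in (8) is at least $\operatorname{mmse}(T|Z)-\operatorname{mmse}(T|Z,U)$. Thus Lemma A.4 applies to $W=T$, and the proof of the lower bound in Theorem 3.5 goes through unchanged.

*Gaussian encoders.* Put $\eta'=\mathcal E(q,f)-\mathcal E_{2l}^{\mathrm G}$. If $U$ comes from a Gaussian encoder with at most $l$ units, then (8) is at most $R_U+\eta'$.

First let $U=Z'$ be a second draw from $q(\cdot|X)$, and set $\hat T'=\nabla A(f(Z'))$. Both $\hat T$ and $\hat T'$ lie within $\sigma\sqrt{2(R+\eta')}$ of $\mathbb E[T|Z,Z']$. Hence
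$$\|\hat T-\mathbb E[\hat T|X]\|^2=\tfrac12\|\hat T-\hat T'\|^2\le4\sigma^2(R+\eta').$$

Next let $V=T-\mathbb E[\hat T|X]$, and construct $Y,W,U$ as for (7). We have $\mathbb E[Y|U]=\mathbb E[V|U]=\mathbb E[T-\hat T|U]$. Applying (7) to the collapsed encoder, for which $R=0$, gives
$$\|Y-\mathbb EY\|^2\le2\sigma^2(R_U+\eta')+\operatorname{mmse}(Y|U)\le\tfrac14\|Y-\mathbb EY\|^2+2\sigma^2\eta'.$$
The last two displays show that $\|T-W-\hat T-\mathbb EY\|\le C\sigma\sqrt{R+\eta'}+\epsilon$. Since $\hat T$ is a function of $Z$, Lemma A.2(c) gives $\operatorname{mmse}(S_{C_1\sigma}|Z)\le C\sigma^2(R+\eta')$ as $\epsilon\to0$. Lemmas A.1 and A.8 finish the proof. ∎

### A.5 Proof of Corollaries 3.8 and 3.10

**Corollary 3.8.** If $L>L_*$, then $X-\mathbb EX\in L\mathcal K$. Lemma A.2(a) therefore gives $\|\mathbb E[X|Z]-\mathbb EX\|^2\le2L_*^2R$. Hence
$$\mathcal E(q,f)\ge\frac{\|X-\mathbb EX\|^2}{2\sigma^2}+\Big(1-\frac{L_*^2}{\sigma^2}\Big)R.$$
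The first term is the loss of the collapsed model, which belongs to both classes. This proves the first claim. If $L<L_*$, then $S_L$ is centered and nonzero, so $\Psi_L>0$. The second claim follows from Theorems 3.5 and 3.6. ∎

**Corollary 3.10.** Let $Z'$ be a second draw from $q(\cdot|X)$. Decoding by $(f(Z)+f(Z'))/2$ lowers the squared error by $\frac14\|f(Z)-f(Z')\|^2$, and $I(X;Z,Z')\le2R$. By (2) and the inverse Lipschitz property,
$$L^2\operatorname{mmse}(Z|X)\le\tfrac12\|f(Z)-f(Z')\|^2\le4\sigma^2(R+\eta).$$
A law on $\mathbb R^l$ with total variance $lu$ has divergence at least $\frac l2(u-1-\log u)$ from $\gamma_l$. Adding $L^2lu/(2\sigma^2)$ and minimizing over $u$ gives
$$\frac l2\log\Big(1+\frac{L^2}{\sigma^2}\Big)\le R+\frac{L^2}{2\sigma^2}\operatorname{mmse}(Z|X)\le3R+2\eta\le9\Psi_{\sigma/2}+8\eta,$$
where the last step is Theorem 3.5. This proves the first claim.

For the second, let $\nu$ be the law of the decoder output under the prior in a nearly optimal model. By (2), we may assume that $\nu$ has a finite second moment. The density $e^{-\Phi}$ of $\nu*\mathcal N(0,L^2I_d)$ satisfies $\nabla^2\Phi\preceq L^{-2}I_d$. By Caffarelli's contraction theorem (see Chewi and Pooladian, 2023), the Brenier map from such a density to $\gamma_d$ is $1/L$-Lipschitz. Its inverse is an $L$-inverse Lipschitz Brenier decoder, whose marginal density satisfies
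$$\nu*\mathcal N\big(0,(\sigma^2+L^2)I_d\big)\ge(1+L^2/\sigma^2)^{-d/2}\;\nu*\mathcal N(0,\sigma^2I_d)$$
pointwise. Take logarithms, average over the data, and use the true posterior as the encoder. ∎

### A.6 Proof of Proposition 4.1

Let $L=\sqrt8\sigma$, $S=S_L$ and $\Delta=\sup_s\Delta_s(\sigma)\ge0$. By definition,
$$\Delta_s(\sigma)=\frac{\|\mathbb E[X|U_s]-\mathbb EX\|^2}{2\sigma^2}-I(S;U_s).$$
So Lemma A.4 applies with constant $Z$, $W=X$, $\tau=\sigma$ and $\eta=\Delta$. It gives
$$\|S\|^2+Lw(S)=\mathbb E\langle X,S\rangle\le Lw(S)+\sigma\|S\|\sqrt{2\Delta},$$
which proves the first inequality.

For any $V$, (3) and Lemma A.2(a) give
$$\|\mathbb E[X|V]-\mathbb EX\|^2\le\Big(\|S\|+4\sigma\sqrt{I(X;V)}\Big)^2\le9\|S\|^2+18\sigma^2I(X;V).$$
Dividing by $18\sigma^2$ and using (2) at noise level $3\sigma$ proves the second inequality. ∎
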